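\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\xs}{x^{\star}}
\newcommand{\fs}{f^{\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\side}{side}

\title{Global optimization of Lipschitz functions\\ in a constant number of rounds}
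\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of a $k$-Lipschitz function of $d$ variables that falls by at least $c\norm{x-\xs}^{\kappa}$ away from its maximizer. For $\kappa>1$, Malherbe and Vayatis (2017) obtained a loss of order $(\ln n/n)^{\kappa/(d(\kappa-1))}$ from $n$ sequential evaluations. We show that this rate, without the logarithm, requires only a constant number of rounds of simultaneous evaluations. We first find the minimax order of the loss for every number of rounds. When $\kappa\geq2$, three rounds are necessary and sufficient for the optimal rate, whereas deterministic algorithms need $\log_\kappa\ln n-O(1)$ rounds. With three more rounds, the optimal rate is reached without knowing $k$, $c$ or $\kappa$. Finally, we determine the exact asymptotic constant of the minimax loss, in terms of a covering density, for every dimension, confidence level and $\kappa>1$. The same three additional rounds attain it when the parameters are known.
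\end{abstract}

\section{Introduction}

When a simulator or a learning system has to be tuned, each trial may take hours, but many trials can be launched at once. The cost of a global optimization method then has two parts: the number of evaluations, and the number of times it must wait for results before choosing new points. Lipschitz methods, which go back to \citet{piyavskii} and \citet{shubert}, have mostly been designed for the first part. The main theorems of \citet{mv} concern Lipschitz functions that decrease at least like $\norm{x-\xs}^\kappa$ around their maximizer. For $\kappa>1$ and $\tau=\kappa/(\kappa-1)$, they bound the loss of the sequential algorithms LIPO and AdaLIPO by $O((\ln n/n)^{\tau/d})$. The rate $n^{-\tau/d}$ is attained by DOO \citep{munos} and by the Piyavskii--Shubert algorithm \citep{bouttier} when the Lipschitz constant is known, and up to logarithms by the parameter-free algorithm SequOOL \citep{bartlett}. On classes corresponding to $\kappa=2$, \citet{horn} proved that this order is optimal and that randomization does not improve it. The number of rounds used by all these methods grows with $n$, and their analyses leave the leading constant undetermined. Two questions therefore remain: (i) how many rounds does the fast rate require, and (ii) what is the exact asymptotic value of the best possible loss? We answer both. First, the minimax loss with $R$ rounds is of order $n^{-s_R/d}$, where
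\begin{equation}\label{eq:s}
s_0=0,\qquad s_1=1,\qquad s_{j+1}=\min\big\{\tau,\ 1+\max(s_{j-1},\,s_j/\kappa)\big\}.
\end{equation}
This sequence reaches $\tau$ after a finite number $R_\kappa$ of steps, and $R_\kappa=3$ for all $\kappa\ge2$. Second, the minimax loss at confidence $1-\delta$ is asymptotically equal to
\begin{equation}\label{eq:eps}
\epsilon_n(\delta):=\Big(\frac{k}{2c^{1/\kappa}}\Big)^{\tau}\Big(\frac{\tau\,\theta(\delta)}{n}\Big)^{\tau/d},
\end{equation}
where $\theta(\delta)\in[1-\delta,\ln(1/\delta)]$ is a covering density. This holds for fully sequential algorithms, and already for $R_\kappa+3$ rounds. Section~\ref{sec:setup} sets out the model and the lower bounds. Section~\ref{sec:sieve} gives an algorithm of optimal order for each number of rounds. Section~\ref{sec:cover} obtains the exact constant and the optimal rate with unknown parameters. The proofs are in the appendices.

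\section{Setup and preliminary results}\label{sec:setup}

\subsection{Setup and notations}

\textbf{Setup.} The domain $\X\subset\R^d$ is a convex body, that is, compact and convex with interior points. Evaluations of $f:\X\to\R$ are exact. If $\fs=\max f$, the loss $\Loss_n$ of an algorithm with budget $n$ is $\fs$ minus the largest value it has observed. We fix $k,c>0$ and $\kappa\geq1$.

\begin{condition}\label{cond}
\textsc{(Behavior around the maximum)} The function $f$ is Borel, and there is $\xs\in\X$ such that
\[
c\norm{x-\xs}^\kappa\le f(\xs)-f(x)\le k\norm{x-\xs}\qquad\text{for all }x\in\X.
\]
\end{condition}

Let $\G$ be the class of these functions and let $\F\subseteq\G$ consist of those that are $k$-Lipschitz on all of $\X$. The class $\F$ is the one in the fast-rate theorems of \citet{mv}. Our upper bounds hold on $\G$ and our lower bounds hold on $\F$. Whenever a lower bound is stated, we assume that
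\begin{equation}\label{eq:nondeg}
c\max_{x\in\X}\norm{x-x_0}^{\kappa-1}<k\quad\text{for some interior point $x_0$ of $\X$.}
\end{equation}
If $\G$ is not empty, the weak inequality holds at $\xs$, so \eqref{eq:nondeg} excludes only the smallest feasible value of $k$.

\medskip\noindent\textbf{Notations.} The norm is Euclidean, $B(x,r)$ is the closed ball, $\mu$ is the Lebesgue measure and $v_d=\mu(B(0,1))$. We write $\Pi$ for the projection onto $\X$, which satisfies $\norm{\Pi y-x}\le\norm{y-x}$ for $x\in\X$. Cubes are closed and parallel to the axes, and $3Q$ is the cube concentric with $Q$ and three times as wide. We set $\tau=\kappa/(\kappa-1)$, with $\tau=\infty$ if $\kappa=1$. The letter $C$ denotes constants that may change from line to line and never depend on $n$ or on $f\in\G$.

\subsection{Preliminary results}

We begin with the limits that apply to all algorithms.

\begin{definition}
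\textsc{(Algorithms with rounds)} An $(n,R)$-algorithm proceeds in $R$ rounds. In each round it selects finitely many points of $\X$, as a measurable function of a random seed and of the values received in earlier rounds, and then receives their values. It selects at most $n$ points in total. The minimax loss $\Mm_{n,R}(\delta)$ is the infimum of the numbers $\epsilon$ for which some $(n,R)$-algorithm satisfies $\P(\Loss_n\le\epsilon)\geq1-\delta$ for all $f\in\F$.
\end{definition}

The sizes of the rounds may depend on the observations. Sequential algorithms correspond to $R=n$.

\medskip\noindent\textbf{Limits due to the number of rounds.} Without randomization, the optimal exponent is approached geometrically and is never reached.

\begin{proposition}\label{prop:det}
\textsc{(Deterministic minimax rate)} Let $\kappa>1$ and $\beta_R=\tau(1-\kappa^{-R})$. There are $c_1,c_2>0$ such that, for all $n,R\geq1$, the best worst-case loss over $\F$ of a deterministic $(n,R)$-algorithm lies between $c_1n^{-\beta_R/d}$ and $c_2n^{-\beta_R/d}$. In particular, it is $O(n^{-\tau/d})$ if and only if $R\geq\log_\kappa\ln n-O(1)$.
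\end{proposition}

For randomized algorithms the relevant exponents are those of \eqref{eq:s}. Since $1+\tau/\kappa=\tau$, they satisfy
\begin{equation}\label{eq:mono}
s_j\le1+s_j/\kappa\le s_{j+1}\le j+1 .
\end{equation}

\begin{theorem}\label{th:lowrounds}
\textsc{(Lower bound with $R$ rounds)} For any $\kappa\geq1$, $R\geq1$ and $\delta\in(0,1)$, there is $c_1>0$ such that $\Mm_{n,R}(\delta)\geq c_1n^{-s_R/d}$ for all large $n$.
\end{theorem}

\noindent\textbf{Limits due to the number of evaluations.} The leading constant involves the following quantity.

\begin{definition}\label{def:theta}
\textsc{(Partial covering density)} For $\delta\in[0,1]$, $\theta(\delta)$ is the infimum of $v_d|P|/L^d$ over all $L>0$ and all finite sets $P\subset\R^d$ such that the unit balls centered in $P$ cover $[0,L]^d$ except for a set of volume at most $\delta L^d$.
\end{definition}

\begin{theorem}\label{th:lowconst}
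\textsc{(Lower bound for sequential algorithms)} For any $\kappa>1$ and $\delta\in(0,1)$, we have $\Mm_{n,n}(\delta)\geq(1-o(1))\,\epsilon_n(\delta)$, with $\epsilon_n(\delta)$ as in \eqref{eq:eps}.
\end{theorem}

The next two sections match these two theorems in turn.

\section{Optimization with a fixed number of rounds}\label{sec:sieve}

\subsection{The Sieve algorithm}

The algorithm works with partitions that become finer near the best known point.

\begin{definition}
\textsc{(Graded partition)} Let $z\in\X$ and let $h:[0,\infty)\to(0,\infty)$ be a nondecreasing function, called the mesh. Starting from a fixed cube containing $\X$, split a cube $Q$ into $2^d$ equal cubes as long as $\diam Q>h(\dist(z,Q))$. The final cubes with $\mu(Q\cap\X)>0$ form the family $\Part(z,h)$.
\end{definition}

Given an integer $N\geq1$, we use one of two meshes. The \emph{free} mesh is $h(r)=\max(r,N^{-R})/N$ and involves no parameter of $f$. The \emph{tuned} mesh involves only $\kappa$:
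\begin{equation}\label{eq:mesh}
h(r)=\min_{0\le j\le R}\ \frac{r_j}{N}\max\Big(1,\frac r{r_j}\Big)^{\gamma},\qquad r_j=N^{-s_j/\kappa},
\end{equation}
where $\gamma=(1+\kappa)/2$ if $\kappa>1$ and $\gamma=2$ if $\kappa=1$. Figure~\ref{fig:sieve} describes one run.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Input:} $R$, $N$ and a mesh $h$.

\medskip
\textbf{1. Initialization:} Pick any $z_0\in\X$, to be evaluated in round 1. Set $A_0=A_1=\X$.

\medskip
\textbf{2. Rounds:} For $j=1,\dots,R$, draw independently and evaluate together
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] $N^d$ uniform points of $A_j$;
\item[(b)] one uniform point of $Q\cap\X$ for each $Q\in\Part(z_{j-1},h)$;
\item[(c)] one uniform point $Y_Q$ of $Q\cap A_{j-1}$ for each $Q\in\Part(z_{j-1},h)$.
\end{itemize}
Draws from sets of volume zero are skipped. Let $z_j$ be a best point evaluated so far, and let $A_{j+1}$ be the union of the sets $Q\cap A_{j-1}$ for which $f(Y_Q)>f(z_{j-1})$.

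\medskip
\textbf{3. Output:} $z_R$.
\end{minipage}}
\caption{One run of the Sieve algorithm}\label{fig:sieve}
\end{figure}

By Lemma~\ref{lem:part} in the appendix, a run uses at most $CN^d$ evaluations with the tuned mesh and at most $CN^d\ln(2N)$ with the free mesh. In the second case $C$ depends only on $\X$ and $R$. Given $n$ and $\delta$, Sieve performs $\lceil\log_2(1/\delta)\rceil$ independent runs in parallel, with the largest $N$ that these bounds allow. If no $N$ fits, it evaluates a single point.

To see why three rounds can suffice, take $d=1$ and $\kappa=2$, and ignore constants. After $n$ uniform draws, the set of points better than $z_1$ has length about $1/n$, although it may be scattered. If $z_1$ has loss $\Delta$, this set contains an interval of length $\Delta$ around $\xs$, at distance at most $\sqrt\Delta$ from $z_1$. Cells of length $r^2$ at distance $r\geq1/n$ from $z_1$ therefore detect this interval for every $\Delta\geq n^{-2}$, and there are only $n$ such cells. So the second round finds a set of length $1/n$ that contains a neighborhood of $\xs$. The third round places $n$ points in this set and reaches the loss $n^{-2}$.

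\subsection{Convergence analysis}

\begin{theorem}\label{th:sieve}
\textsc{(Fast rates in $R$ rounds)} Let $\kappa\geq1$ and $R\geq1$. There is a constant $C=C(\X,k,c,\kappa,R)$ such that, for all $f\in\G$, $n\geq1$ and $\delta\in(0,1)$, Sieve satisfies, with probability at least $1-\delta$,
\[
\Loss_n\le C\Big(\frac{\ell_n\ln(2/\delta)}{n}\Big)^{s_R/d},\qquad
\ell_n=\begin{cases}1&\text{with the tuned mesh,}\\ \ln(2n)&\text{with the free mesh.}\end{cases}
\]
\end{theorem}

Together with Theorem~\ref{th:lowrounds}, this answers the first question.

\begin{corollary}
\textsc{(Minimax rate and number of rounds)} For fixed $R$ and $\delta$, we have $\Mm_{n,R}(\delta)=\Theta(n^{-s_R/d})$. For $\kappa>1$, the least number of rounds that achieves the rate $n^{-\tau/d}$ is $R_\kappa=\min\{j:s_j=\tau\}$.
\end{corollary}

\begin{remark}
\textsc{(Other smoothness exponents)} Sieve only compares values. If
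\[
c\norm{x-\xs}^\kappa\le\fs-f(x)\le k\norm{x-\xs}^{\alpha}
\]
with $0<\alpha\le\kappa$, Theorem~\ref{th:sieve} can thus be applied to $-(\fs-f)^{1/\alpha}$, with exponent $\kappa/\alpha$.
\end{remark}

\subsection{Examples}

\textbf{Quadratic decrease.} For $\kappa=2$, the minimax rates with one, two and three rounds are $n^{-1/d}$, $n^{-3/(2d)}$ and $n^{-2/d}$. Further rounds do not change the order. The best deterministic rate with three rounds is $n^{-7/(4d)}$.

\medskip\noindent\textbf{Other exponents.} We always have $s_2=1+1/\kappa<\tau$. It follows from \eqref{eq:s} that $R_\kappa=3$ for $\kappa\geq2$ and $R_\kappa=4$ for $(1+\sqrt5)/2\le\kappa<2$. In general, $s_j\le j$ and $s_{j+2}\geq\min(\tau,1+s_j)$ give $\tau\le R_\kappa\le2\lceil\tau\rceil-1$.

\medskip\noindent\textbf{Linear decrease.} For $\kappa=1$ the minimax rate is $n^{-R/d}$. The exponential rate of LIPO and DOO in this case, which we do not improve, is therefore out of reach with a bounded number of rounds.

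\subsection{Comparison with existing works}

\textbf{Algorithms.} Pure adaptive search \citep{zabinsky} draws each point uniformly from the set of points that improve on the current best, and assumes access to that set. Step (c) of Sieve builds a substitute for it, with no larger expected volume, at the cost of one round. LIPO samples instead from the points that the Lipschitz bound has not ruled out, and this set can be much larger.

\medskip\noindent\textbf{Results.} Search by blocks of simultaneous evaluations was solved for unimodal functions of one variable by \citet{avriel}. For cumulative regret with noisy values, of the order of $\ln\ln n$ rounds are needed, both for Lipschitz functions \citep{feng} and under a two-sided growth condition \citep{liu}. The gap between Proposition~\ref{prop:det} and Theorem~\ref{th:sieve} has a classical discrete analogue. Finding the largest of $n$ numbers with $n$ comparisons per round takes $\Theta(\ln\ln n)$ rounds deterministically \citep{valiant} and $O(1)$ rounds with random sampling \citep{reischuk}. The fact that few elements beat the best of a random sample is used there too. In that problem, however, one round can compare every element with the current best. Here the better points have to be located in a continuum, which is the purpose of the graded partition.

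\section{Optimization with exact constant or unknown parameters}\label{sec:cover}

In this section $\kappa>1$. We use Sieve with a small part of the budget and add three rounds.

\subsection{The Cover algorithm}

Fix $\delta,\eta\in(0,1)$. The function $\theta$ is positive and continuous at $\delta$ (Lemma~\ref{lem:theta}). We can therefore fix a pair $(P,L)$ as in Definition~\ref{def:theta}, with uncovered fraction $\delta'<\delta$ and with $v_d|P|/L^d\le\theta(\delta)/(1-\eta)$.

Cover is displayed in Figure~\ref{fig:cover}. A pilot sample gives each cube $Q$ of a graded partition a record value $a_Q$, observed at a point $y_Q$. The cube then receives a randomly shifted copy of the covering, at a scale proportional to a weight $w_Q$. The weights are chosen so that, unless the loss is already small, a ball that contains $\xs$ has a center that breaks the record. Records are rarely broken, so each such ball can be searched finely in the last round. The cost of the coverings is governed by
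\[
\Sigma(w)=\frac{\theta(\delta)}{v_d}\sum_Q\mu(Q)\Big(\frac{k}{w_Q}\Big)^d .
\]
Put $M=\max_Qa_Q$ and $n'=(1-\eta)^{d+2}n$. There are two rules for the weights.

\medskip\noindent\textbf{Rule 1} ($k$, $c$ and $\kappa$ known). With $\epsilon=(1-\eta)^{-4\tau}\epsilon_n(\delta)$, set
\[
w_Q=\max_{Q'}\big\{a_{Q'}-a_Q+\max\big(\epsilon,\ c\dist(y_{Q'},Q)^\kappa\big)\big\}.
\]
\textbf{Rule 2} (only $k$ known). Set $w_Q=t+M-a_Q$, where $t>0$ is the unique solution of $\Sigma(w)=n'$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Input:} $n$, $R$, $\delta$, $\eta$, $k$ and a rule for the weights. Set $\nu=n^{1/(2d)}$.

\medskip
\textbf{1. Localization} ($R$ rounds)\textbf{:} Run Sieve with the free mesh, budget $\lfloor n/\ln n\rfloor$ and failure probability $1/\ln n$. Let $z$ be its best point, and let $\Part=\Part(z,h)$ with $h(r)=\max(r,e^{-\ln^2n})/\nu$.

\medskip
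\textbf{2. Pilot round:} For each $Q\in\Part$, evaluate the projections onto $\X$ of $\lceil n^{1/4}\rceil$ independent uniform points of $3Q$. Count $z$ as an extra pilot point of one cube containing it. Let $y_Q$ be the best pilot point of $Q$ and $a_Q=f(y_Q)$. Set
\[
\rho_Q=\min\big\{(1-\eta)w_Q/k,\ \side(Q)\ln^3n/\nu\big\}.
\]
\textbf{3. Covering round:} For each $Q$, draw $U_Q$ uniformly in $[0,L]^d$. Evaluate $f(\Pi y)$ for all $y\in\rho_Q(P+L\mathbb Z^d+U_Q)$ with $\dist(y,Q)\le\rho_Q$. Mark $(y,Q)$ if $f(\Pi y)>a_Q$.

\medskip
\textbf{4. Final round:} For each marked $(y,Q)$, evaluate a maximal $\rho_Qn^{-1/(10d)}$-separated subset of $\X\cap B(y,\rho_Q)$.

\medskip
\textbf{5. Output:} The best evaluated point. Stop early if the budget $n$ runs out. If $n\le2$, evaluate a single point.
\end{minipage}}
\caption{The Cover algorithm}\label{fig:cover}
\end{figure}

\medskip\noindent\textbf{The adaptive algorithm.} AdaCover takes only $n$, $R$ and $\delta$ as inputs. Let $q=\lceil\log_2(1/\delta)\rceil$. For each integer $K\geq1$ with $2qK^2\le n$, it performs $q$ independent runs of Cover with Rule~2, with $K$ in place of $k$, with budget $\lfloor n/(2qK^2)\rfloor$, and with both $\delta$ and $\eta$ set to $1/2$. All runs proceed in parallel, so AdaCover is an $(n,R+3)$-algorithm. If $n<2q$ it evaluates a single point.

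\subsection{Convergence analysis}

\begin{theorem}\label{th:cover}
\textsc{(Fast rates with explicit constant)} Let $\kappa>1$, $R\geq R_\kappa$ and $\delta,\eta\in(0,1)$. For all large $n$ and all $f\in\G$, Cover with Rule $\chi\in\{1,2\}$ satisfies, with probability at least $1-\delta$,
\[
\Loss_n\le(1-\eta)^{-4\tau}\,\chi^\tau\,\epsilon_n(\delta).
\]
\end{theorem}

Since $\eta$ is arbitrary, Rule 1 and Theorem~\ref{th:lowconst} answer the second question.

\begin{corollary}\label{cor:exact}
\textsc{(Exact minimax loss)} For any $d\geq1$, $\kappa>1$ and $\delta\in(0,1)$, as $n\to\infty$,
\[
\Mm_{n,R_\kappa+3}(\delta)\ \sim\ \Mm_{n,n}(\delta)\ \sim\
\Big(\frac{k^\kappa}{2^\kappa c}\Big)^{\frac1{\kappa-1}}\Big(\frac{\kappa\,\theta(\delta)}{(\kappa-1)\,n}\Big)^{\frac{\kappa}{d(\kappa-1)}} .
\]
\end{corollary}

The constant does not depend on $\X$. We have $\theta(\delta)=1-\delta$ whenever disjoint balls can fill a fraction $1-\delta$ of a cube. This covers $d=1$, and $d=2$ with $\delta\geq0.1$. For instance, if $d=1$ and $\kappa=2$, the minimax loss is asymptotically $(1-\delta)^2k^2/(cn^2)$. With the information available to LIPO, Rule 2 comes within essentially a factor $2^\tau$ of the minimax loss in every dimension. The last result needs no information at all.

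\begin{theorem}\label{th:ada}
\textsc{(Parameter-free fast rates)} Fix $R\geq3$. For all $k,c>0$ and all $\kappa>1$ with $R_\kappa\le R$, there is $C=C(\X,k,c,\kappa,R)$ such that, for all $f\in\G$, $n\geq1$ and $\delta\in(0,1)$, AdaCover satisfies, with probability at least $1-\delta$,
\[
\Loss_n\le C\Big(\frac{\ln(2/\delta)}{n}\Big)^{\frac{\kappa}{d(\kappa-1)}} .
\]
In particular, a single algorithm with six rounds has the optimal rate for all $\kappa\geq2$.
\end{theorem}

\begin{remark}
\textsc{(All exponents at once)} Let $R(n)\to\infty$ arbitrarily slowly. Running AdaCover in parallel for $3\le R\le R(n)$, with budgets $\lfloor n/(2R^2)\rfloor$, gives the optimal rate for every $\kappa>1$ in $R(n)+3$ rounds.
\end{remark}

\subsection{Comparison with previous works}

\textbf{Algorithms.} The link between worst-case Lipschitz optimization and optimal coverings is due to \citet{sukharev}. Radii proportional to the gap to the best value, as in Rule 2, go back to \citet{evtushenko}. Rule 1 also uses the growth condition, which bounds the \emph{diameter} of the region that needs a fine covering. The isodiametric inequality turns this into the factor $2^{-\tau}$ in \eqref{eq:eps}.

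\medskip\noindent\textbf{Results.} Table~\ref{tab} collects the bounds. For $\kappa>1$, Theorem~\ref{th:ada} improves the theorem of \citet{mv} on AdaLIPO in four ways. It replaces $n$ rounds by a constant number, it removes the factor $\ln n$, its constant is uniform over the class, and it needs smoothness only at $\xs$. For $\kappa=2$ and unknown $k$, a sequential method without the logarithm was already given by \citet{horn}. For algorithms that must certify their accuracy, \citet{bachoc} and \citet{zhao} characterize the number of evaluations, up to factors that may be exponential in $d$, by $\int(\fs-f+\epsilon)^{-d}$. Like \citet{zhao}, our proof of Theorem~\ref{th:lowconst} hides a cone at a location whose density is inversely proportional to the volume of its base. Certified lower bounds do not apply to our algorithms, and the exact constant requires an extremal background function and a covering argument in place of a union bound.

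\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Algorithm}&\textbf{Needs}&\textbf{Rounds}&\textbf{Loss}\\
\midrule
LIPO&$k$&$n$&$O((\ln n/n)^{\tau/d})$\\
AdaLIPO&--&$n$&$O((\ln n/n)^{\tau/d})$\\
DOO&$k$&unbounded&$O(n^{-\tau/d})$\\
SequOOL&--&unbounded&$O((\ln^2n/n)^{\tau/d})$\\
\midrule
Sieve, free mesh&--&$R_\kappa$&$O((\ln n/n)^{\tau/d})$\\
Sieve, tuned mesh&$\kappa$&$R_\kappa$&$O(n^{-\tau/d})$\\
AdaCover&--&$R_\kappa+3$&$O(n^{-\tau/d})$\\
Cover, Rule 1&$k,c,\kappa$&$R_\kappa+3$&$(1+o(1))\,\epsilon_n(\delta)$\\
\midrule
Lower bound&&$R<R_\kappa$&$\Omega(n^{-s_R/d})$, with $s_R<\tau$\\
Lower bound&&any&$(1-o(1))\,\epsilon_n(\delta)$\\
\bottomrule
\end{tabular}
\caption{Bounds for $f\in\F$, $\kappa>1$ and fixed $\delta$. Our algorithms take the number of rounds as an input, and the bound holds when it is fixed at or above the listed value.}\label{tab}
\end{table}

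\section{Conclusion}

For $\kappa>1$, the fast rate of Lipschitz optimization requires exactly $R_\kappa$ rounds, and with $R_\kappa+3$ rounds nothing is lost asymptotically, even in the constant. We do not know whether fewer than three additional rounds suffice for the exact constant or for adaptation without a logarithm. The best constant with unknown parameters also remains open. Our results count evaluations and rounds, and we have not studied running time or empirical performance.

\appendix

\section{Preliminary results}

We use three standard facts. A bounded measurable set $E$ satisfies the isodiametric inequality $\mu(E)\le v_d(\diam E/2)^d$ \citep[Section 2.2]{evans}. A $\rho$-separated subset of a ball of radius $r$ has at most $(1+2r/\rho)^d$ points. Finally, shrinking $\X$ towards $x\in\X$ shows that \citep{zabinsky}
\begin{equation}\label{eq:vol}
\mu(\X\cap B(x,r))\geq\mu(\X)\,(r/\diam\X)^d\qquad\text{for }0\le r\le\diam\X .
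\end{equation}

\begin{lemma}\label{lem:part}
\textsc{(Size of graded partitions)} The cubes of $\Part(z,h)$ cover $\X$, and those that meet $B(z,r)$ have diameter at most $h(r)$. If $h(r)=(b/N)\max(1,r/b)^\gamma$ with $N\geq1$ and $b\in(0,1]$, then
\[
|\Part(z,h)|\le\begin{cases}CN^d\ln(2N/b)&\text{if }\gamma=1,\\ C\big(N^d+\ln(2N/b)\big)&\text{if }\gamma>1,\end{cases}
\]
where $C=C(\X,\gamma)$. For a minimum of such meshes, these bounds add up.
\end{lemma}

\begin{proof}
The union of the cubes is closed and contains almost all of $\X$, so it contains $\X$. The diameter bound is the stopping rule. If a cube $Q$ of diameter $t$ is split, then $u=Nt/b>1$ and $\dist(z,Q)<bu^{1/\gamma}=tNu^{1/\gamma-1}$. At most $C(1+Nu^{1/\gamma-1})^d$ dyadic cubes of diameter $t$ satisfy this. The possible values of $u$ form a geometric sequence of ratio $2$ with $O(\ln(2N/b))$ terms. Summing over them bounds the number of splits, and each split creates $2^d$ cubes. For a minimum of meshes, every split cube satisfies the splitting inequality for one of them.
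\end{proof}

\begin{lemma}\label{lem:top}
\textsc{(Top sets)} Let $g$ be a bounded Borel function on a Borel set $E$, and let $0<v<\mu(E)<\infty$. There is $W\subseteq E$ of volume $v$ such that $\{x\in E:g(x)>g(y)\}\subseteq W$ for all $y\in W$.
\end{lemma}

\begin{proof}
Choose $a$ with $\mu(g>a)\le v\le\mu(g\geq a)$. Add to $\{g>a\}$ a part of $\{g=a\}$ of the missing volume.
\end{proof}

\begin{lemma}\label{lem:theta}
\textsc{(Covering density)} The function $\theta$ is finite, nonincreasing and convex on $[0,1]$, hence continuous on $(0,1)$. Moreover, $1-\delta\le\theta(\delta)\le\ln(1/\delta)$.
\end{lemma}

\begin{proof}
Finiteness and monotonicity are clear, and the lower bound follows by comparing volumes. For convexity, take two admissible configurations and $\lambda\in(0,1)$. Cut a cube of large side $L$ into two slabs with proportions $\lambda$ and $1-\lambda$. Tile each slab with copies of one configuration, and cover what is left near the faces completely with $O(L^{d-1})$ balls. Then let $L\to\infty$. For the upper bound, $m$ independent uniform centers in $[-1,L+1]^d$ leave an expected uncovered fraction at most $\exp(-mv_d/(L+2)^d)$. Take $m=\lceil(L+2)^d\ln(1/\delta)/v_d\rceil$ and let $L\to\infty$.
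\end{proof}

\section{Proofs of Section \ref{sec:setup}}

\textbf{A common construction.} By \eqref{eq:nondeg}, there are $\eta\in(0,1)$ and a cube $D_0\subseteq\X$ such that $c\norm{x-\xi}^{\kappa}\le(1-\eta)k\norm{x-\xi}$ for all $x\in\X$ and $\xi\in D_0$. We shrink $D_0$ until its diameter $b$ satisfies $b\le1$ and $c(b/\eta)^\kappa\le k$.

Let $(e_j)$ be either $(s_j)$ or $(\beta_j)$. In both cases $e_1=1$ and $e_{j+1}\geq1+e_j/\kappa\geq e_j$. Put $N=(An)^{1/d}$ and $\rho_j=N^{-e_j}$, where the constant $A\geq1$ is chosen below. Draw $\xi$ uniformly in $D_0$. Let $D_j$ be the largest dyadic subcube of $D_0$ that contains $\xi$ and has diameter at most $bN\rho_{j+1}$. It is almost surely unique, and for $j=0$ it is $D_0$. These cubes are nested, and given $D_j$ the point $\xi$ is uniform in $D_j$. We also have $\diam D_j>bN\rho_{j+1}/2$, and $\diam D_j\le b\rho_j^{1/\kappa}$ for $j\geq1$. Define
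\[
\phi(x)=-k\norm{x-\xi},\qquad g_j(x)=-k\max\big(\rho_j,\dist(x,D_j)\big),\qquad G_j=\max_{1\le i\le j}g_i,
\]
with $G_0=-\infty$. For $j\geq1$ these functions are $k$-Lipschitz, $G_j$ is determined by $D_j$, and $G_j\le-k\rho_j$. Moreover,
\begin{equation}\label{eq:growth}
\max\big(\phi(x),g_j(x)\big)\le-c\norm{x-\xi}^\kappa\qquad\text{for all }x\in\X .
\end{equation}
For $\phi$ this is the choice of $D_0$. For $g_j$, let $t=\norm{x-\xi}$. If $t\geq\diam D_j/\eta$, then $k\dist(x,D_j)\geq(1-\eta)kt\geq ct^\kappa$. Otherwise $ct^\kappa\le c(b/\eta)^\kappa\rho_j\le k\rho_j$.

Call a point $x$ selected in round $j$ \emph{close} if $\norm{x-\xi}<2\rho_j$. If it is not close, then
\begin{equation}\label{eq:hidden}
\phi(x)\le g_j(x).
\end{equation}
Suppose that the answers given in each round $j$ are determined by $D_j$ and the seed. Then the points of round $j$ are determined by $D_{j-1}$ and the seed. Each of them is close with conditional probability at most $v_d(2\rho_j)^d/\mu(D_{j-1})\le v_d(4\sqrt d/b)^dN^{-d}$. There are at most $n$ points in total, so
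\begin{equation}\label{eq:close}
\P(\text{some point is close})\le v_d(4\sqrt d/b)^d/A .
\end{equation}

\medskip\noindent\textbf{Proof of Proposition \ref{prop:det}.} \emph{Lower bound.} Take $e_j=\beta_j$ and choose $A$ so that \eqref{eq:close} is less than $1$. Answer round $j$ with the values of
\[
F_j(x)=\min\Big\{G_j(x),\ \min_y\big(a(y)+k\norm{x-y}\big)\Big\},
\]
where $y$ ranges over the points of earlier rounds and $a(y)$ is the answer given at $y$. The function $F_j$ is $k$-Lipschitz. By induction it reproduces all earlier answers, because these are values of the $k$-Lipschitz function $F_{j-1}\le G_j$.

Fix $\xi$ such that no point is close. By \eqref{eq:hidden}, the Lipschitz property of $\phi$ and induction on the rounds, $a(y)\geq\phi(y)$ at every selected point. Hence $f=\max(F_R,\phi)$ agrees with all the answers. By \eqref{eq:growth}, $f\in\F$ with $\xs=\xi$ and $\fs=0$. The loss is at least $k\rho_R\geq kA^{-\tau/d}n^{-\beta_R/d}$.

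\emph{Upper bound.} We may assume that $n$ is large. We may also assume that $R\le\lceil\log_\kappa\ln n\rceil$, since at this value $n^{-\beta_R/d}\le e^{\tau/d}n^{-\tau/d}$. Put $E_j=A'e^{R-j}n^{-\beta_j/d}$ with a constant $A'\geq k\diam\X$. Any point $z_0$ has loss at most $E_0$. If $z_{j-1}$ has loss at most $E_{j-1}$, then $\xs\in\X\cap B(z_{j-1},(E_{j-1}/c)^{1/\kappa})$. Evaluating a maximal $E_j/k$-separated subset of this set gives a point $z_j$ with loss at most $E_j$. Since $\beta_j=1+\beta_{j-1}/\kappa$, this round costs at most
\[
\big(1+2k(E_{j-1}/c)^{1/\kappa}/E_j\big)^d\le2^d+C(A')^{-d/\tau}e^{-d(R-j)/\tau}\,n
\]
evaluations. For $A'$ large, independently of $R$, the total is at most $2^dR+n/2\le n$. The final loss is at most $E_R=A'n^{-\beta_R/d}$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{th:lowrounds}.} If $s_R=\tau$, the claim follows from Theorem~\ref{th:lowconst}, proved next. Assume $s_R<\tau$, so that $s_{j+2}\geq1+s_j$ whenever $j+2\le R$. Take $e_j=s_j$ and choose $A$ so that \eqref{eq:close} is less than $1-\delta$. Answer round $j$ with the values of $G_j$. By Fubini's theorem there is a $\xi$ for which, with probability greater than $\delta$ over the seed, no point is close. For this $\xi$ let $f=\max(G_{R-1},\phi)$. By \eqref{eq:growth}, $f\in\F$ and $\fs=0$.

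Suppose that no point is close, and let $x$ be selected in round $j\le R-1$. For $j<i\le R-1$ we have $D_i\subseteq D_j$ and $\diam D_i\le N\rho_{j+2}\le\rho_j$. Thus $\dist(x,D_i)\geq\max(\rho_j,\dist(x,D_j))$, and $g_i(x)\le g_j(x)$. With \eqref{eq:hidden}, this gives $f(x)=G_j(x)$. The algorithm run on $f$ therefore selects the same points in all $R$ rounds. At each of them, both $G_{R-1}$ and $\phi$ are at most $-k\rho_R$. Hence $\P(\Loss_n\geq k(An)^{-s_R/d})>\delta$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{th:lowconst}.} Translate so that $x_0=0$, and let $D=\max_{\X}\norm x$. Fix $\alpha\in(0,1)$, and then $\eta\in(0,1)$ with $(1-\eta)^{d+1}(1-\alpha)^{-d/\tau}>1$. Put
\[
\epsilon=(1-\alpha)\epsilon_n(\delta),\qquad r=\tfrac12(\epsilon/c)^{1/\kappa},\qquad w(x)=\max\big(\epsilon,c(2\norm x)^\kappa\big)=\epsilon\max(1,\norm x/r)^\kappa .
\]
Then $r\to0$, $\epsilon=o(r)$ and $\tau\theta(\delta)(kr/\epsilon)^d=(1-\alpha)^{-d/\tau}n$. We take $n$ large throughout.

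\emph{Step 1: the locations.} We have $\int_{\R^d}\max(1,\norm x)^{-\kappa d}\,dx=v_d\tau$. Choose finitely many disjoint cubes $K_i$, independent of $n$, on which the lower Riemann sum of this integral is at least $(1-\eta)v_d\tau$. They lie in some ball $B(0,\Lambda)$ with $\Lambda\geq1$. Set
\[
Q_i=rK_i\subseteq\X,\qquad \rho_i=\frac{\max_{Q_i}w}{(1-\eta)k},\qquad m_i=\frac{\mu(Q_i)}{v_d\rho_i^d},\qquad m=\sum_im_i .
\]
Then $m\geq(1-\eta)^{d+1}\tau(kr/\epsilon)^d$, and so $m\,\theta(\delta)>n$.

\emph{Step 2: the functions.} Let $g=-w/2$ on $B(0,2\Lambda r)$, and let $g(x)=-\epsilon(2\Lambda)^\kappa/2-k(\norm x-2\Lambda r)$ outside this ball. On the ball, $g$ has Lipschitz constant $O(\epsilon/r)\le\eta k$, so $g$ is $k$-Lipschitz everywhere. For $\xi\in\bigcup_iQ_i$ define
\[
f_\xi(x)=\max\big\{g(x),\ w(\xi)/2-k\norm{x-\xi}\big\}.
\]
We check that $f_\xi\in\F$, with maximum $w(\xi)/2$ at $\xi$. It is $k$-Lipschitz, and $k\norm{x-\xi}\geq c\norm{x-\xi}^\kappa$ on $\X$ by \eqref{eq:nondeg}. It remains to show that
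\[
w(\xi)/2-g(x)\geq c(\norm x+\norm\xi)^\kappa .
\]
For $\norm x\le2\Lambda r$ this is the convexity of $t\mapsto t^\kappa$. For $\norm x\in[2\Lambda r,D]$, the left side is affine in $\norm x$ and the right side is convex, so it is enough to check $\norm x=D$. There the two sides tend to $kD$ and $cD^\kappa<kD$, uniformly in $\xi$.

Next, if $\xi\in Q_i$, then $f_\xi=g$ outside $B(\xi,\rho_i)$. Indeed, suppose $f_\xi(x)\ne g(x)$, and let $x'$ be the last point of the segment $[\xi,x]$ in $B(0,2\Lambda r)$. Then
\[
k\norm{x-\xi}<w(\xi)+g(\xi)-g(x)\le w(\xi)+\eta k\norm{\xi-x'}+k\norm{x'-x}.
\]
So $\norm{\xi-x'}<\rho_i=o(r)$. Thus $x'$ is interior to the ball, and $x=x'$.

\emph{Step 3: the covering bound.} Run any algorithm with budget $n$ on $g$. Let $n_i$ be the number of selected points within distance $\rho_i$ of $Q_i$. The cubes are at mutual distance of order $r$, so $\sum_in_i\le n$. Let $u_i$ be the fraction of $Q_i$ that is farther than $\rho_i$ from all selected points. By Definition~\ref{def:theta}, $n_i\geq m_i\theta(u_i)$. With $\bar u=\E\sum_i(m_i/m)u_i$, Jensen's inequality gives
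\[
m\,\theta(\bar u)\le\E\sum_im_i\theta(u_i)\le n<m\,\theta(\delta).
\]
Hence $\bar u>\delta$. By Fubini's theorem, there are $i$ and $\xi\in Q_i$ such that the run on $g$ avoids $B(\xi,\rho_i)$ with probability greater than $\delta$. On this event the run on $f_\xi$ is identical and sees only values at most $-\epsilon/2$, while $\max f_\xi\geq\epsilon/2$. So $\Mm_{n,n}(\delta)\geq\epsilon$, and $\alpha$ was arbitrary. \hfill$\Box$

\section{Proofs of Section \ref{sec:sieve}}

\textbf{Proof of Theorem \ref{th:sieve}.} It suffices to show that one run has loss at most $CN^{-s_R}$ with probability at least $1/2$. Indeed, the best of the independent runs then has this loss with probability at least $1-\delta$, and the chosen $N$ satisfies $N^d\geq n/(C\ell_n\ln(2/\delta))$. If no $N$ fits, then $n\le C\ln(2/\delta)$ and the claim follows from $\Loss_n\le k\diam\X$.

For one run, let $\mathcal H_j$ be the history of the first $j$ rounds, and set
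\[
\Delta_j=\fs-f(z_j),\quad S_j=\{x\in\X:f(x)>f(z_j)\},\quad V_j=\mu(A_j\cap S_j),\quad t_j=h\big(2(\Delta_j/c)^{1/\kappa}\big).
\]
The free mesh is at most the tuned mesh, because $N^{-R}\le r_j$ and $\gamma\geq1$. So both meshes satisfy
\begin{equation}\label{eq:H}
h(ur_j)\le u^\gamma N^{-1-s_j/\kappa}\qquad\text{for }u\geq1,\ 0\le j\le R .
\end{equation}
In particular,
\begin{equation}\label{eq:one}
\Delta_j\le CN^{-s_j}\quad\Longrightarrow\quad t_j\le C'N^{-1-s_j/\kappa}.
\end{equation}
Step (b) samples a cube containing $\xs$, so $\Delta_{j+1}\le kt_j$. If $\kappa=1$, this and \eqref{eq:one} give $\Delta_R\le CN^{-R}$ by induction, as required. From now on $\kappa>1$.

\medskip\noindent\emph{Step 1: progress over one round.} For $0\le j<R$ and $u>0$,
\begin{equation}\label{eq:step1}
\P(V_{j+1}>u\,t_j^d\mid\mathcal H_j)\le e^{-u}.
\end{equation}
Since $S_{j+1}\subseteq S_j$, we may assume that $\mu(S_j)>ut_j^d$. Let $W\subseteq S_j$ be the set of volume $ut_j^d$ given by Lemma~\ref{lem:top}. If a point of $W$ is evaluated, then $S_{j+1}\subseteq W$. By Condition~\ref{cond}, $S_j\subseteq B(z_j,2(\Delta_j/c)^{1/\kappa})$, so the cubes of $\Part(z_j,h)$ that meet $W$ have volume at most $t_j^d$. Step (b) therefore misses $W$ with probability at most $\prod_Q(1-\mu(Q\cap W)/t_j^d)\le e^{-u}$.

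\medskip\noindent\emph{Step 2: progress over two rounds.} For $1\le j<R$, step (c) gives
\[
\E[\mu(A_{j+1})\mid\mathcal H_{j-1}]=\sum_Q\mu(Q\cap A_{j-1})\,\P(Y_Q\in S_{j-1}\mid\mathcal H_{j-1})=V_{j-1}.
\]
By symmetry, an additional uniform point of $A_{j+1}$ would be strictly better than all $N^d$ points of step (a) in round $j+1$ with probability at most $1/(N^d+1)$. Hence $\E[V_{j+1}\mid\mathcal H_j]\le\mu(A_{j+1})/N^d$, and
\begin{equation}\label{eq:step2}
\E[V_{j+1}\mid\mathcal H_{j-1}]\le V_{j-1}/N^d .
\end{equation}

\medskip\noindent\emph{Step 3: a neighborhood of the maximizer is retained.} Let $\Omega_0$ be the event $\{\Delta_R>C_0N^{-s_R}\}$, where $C_0$ is a large constant. On $\Omega_0$, for $j\le R$, write $2(\Delta_j/c)^{1/\kappa}=ur_R$. Then $u\geq2(C_0/c)^{1/\kappa}\geq1$. By \eqref{eq:H} and \eqref{eq:mono},
\[
t_j\le u^\gamma N^{-s_R}=u^{\gamma-\kappa}\,2^\kappa\Delta_j/c .
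\]
Since $\gamma<\kappa$, we can fix $C_0$ so that $t_j\le\Delta_j/(2k)$ for all $j\le R$ on $\Omega_0$.

Let $O_j=\{x\in\X:\norm{x-\xs}<\Delta_j/(2k)\}$, a subset of $S_j$. We claim that, on $\Omega_0$, $O_j\subseteq A_j$ up to a null set for all $j\le R$. This is clear for $j=0,1$. Assume it for $j-1$, and let $Q\in\Part(z_{j-1},h)$ meet $O_{j-1}$. Because
\[
\Delta_{j-1}/k\le\norm{z_{j-1}-\xs}\le(\Delta_{j-1}/c)^{1/\kappa},
\]
the cube $Q$ meets $B(z_{j-1},2(\Delta_{j-1}/c)^{1/\kappa})$. So $\diam Q\le t_{j-1}\le\Delta_{j-1}/(2k)$. Every point of $Q\cap\X$ is then at distance less than $\Delta_{j-1}/k$ from $\xs$, and thus lies in $S_{j-1}$. Therefore $Q\cap A_{j-1}$ is included in $A_{j+1}$ unless it is null. It follows that $O_{j+1}\subseteq O_{j-1}\subseteq A_{j+1}$ up to a null set, which proves the claim. By \eqref{eq:vol},
\begin{equation}\label{eq:step3}
\Delta_j\le CV_j^{1/d}\qquad\text{on }\Omega_0,\text{ for }0\le j\le R .
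\end{equation}

\medskip\noindent\emph{Step 4: the recursion.} By \eqref{eq:step1}, \eqref{eq:step2} and Markov's inequality, with probability at least $1-Re^{-4R}-1/4\geq1/2$ we have
\[
V_{j+1}\le4R\,t_j^d\quad(0\le j<R),\qquad V_{j+1}\le4R\,V_{j-1}/N^d\quad(1\le j<R).
\]
Assume this event. If $\Omega_0$ fails, we are done. Otherwise we show by induction that $V_j\le CN^{-ds_j}$, which is trivial for $j=0$. If it holds up to $j$, then \eqref{eq:step3}, \eqref{eq:one} and the first inequality give $V_{j+1}\le CN^{-d(1+s_j/\kappa)}$. For $j\geq1$ the second inequality also gives $V_{j+1}\le CN^{-d(1+s_{j-1})}$. By \eqref{eq:s}, $V_{j+1}\le CN^{-ds_{j+1}}$. A last use of \eqref{eq:step3} yields $\Delta_R\le CN^{-s_R}$. \hfill$\Box$

\section{Proofs of Section \ref{sec:cover}}

All asymptotic notation below is uniform over $f\in\G$. Since $s_R=\tau$ and $\tau/\kappa=\tau-1$, Theorem~\ref{th:sieve} shows that, with probability at least $1-1/\ln n$, the localization step returns $z$ with
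\begin{equation}\label{eq:loc}
\fs-f(z)\le n^{-\tau/d+o(1)},\qquad\norm{z-\xs}\le n^{-(\tau-1)/d+o(1)} .
\end{equation}
We condition on such a $z$. By Lemma~\ref{lem:part}, $|\Part|=O(\sqrt n\ln^2n)$. Each $Q\in\Part$ meets $\X$, and $y_Q$ is within $2\diam Q$ of every point of $Q\cap\X$. So $y_Q$ is within $3\diam Q$ of every point of $Q$. For $\chi\in\{1,2\}$ we write $\epsilon=(1-\eta)^{-4\tau}\chi^\tau\epsilon_n(\delta)$, which agrees with the notation of Rule 1.

\begin{lemma}\label{lem:iso}
\textsc{(Cost of the coverings)} For large $n$ the following holds, whatever the outcome of the pilot round. If weights $w$ satisfy $w_Q\geq\max(\epsilon,M-a_Q)$ and
\begin{equation}\label{eq:pair}
\norm{y_Q-y_{Q'}}\le\chi\big(\max(w_Q,w_{Q'})/c\big)^{1/\kappa}+3\max(\diam Q,\diam Q')
\end{equation}
for all $Q,Q'\in\Part$, then $\Sigma(w)<n'$.
\end{lemma}

\begin{proof}
For $u\geq\epsilon$, let $E_u$ be the union of the cubes with $w_Q\le u$. Since $M\geq f(z)$, such a cube satisfies $\fs-a_Q\le u+\fs-f(z)\le n^{o(1)}u$. Condition~\ref{cond} and \eqref{eq:loc} give $\norm{y_Q-z}\le n^{o(1)}u^{1/\kappa}$. The stopping rule of the partition gives
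\[
\nu\diam Q\le\max\big(e^{-\ln^2n},\ \norm{y_Q-z}+3\diam Q\big).
\]
Hence $\diam Q=o(u^{1/\kappa})$, uniformly in $u\geq\epsilon$. By \eqref{eq:pair}, $\diam E_u\le(1+o(1))\chi(u/c)^{1/\kappa}$. The isodiametric inequality now yields
\begin{align*}
\sum_Q\frac{\mu(Q)}{w_Q^d}=\int_\epsilon^\infty\frac{d\,\mu(E_u)}{u^{d+1}}\,\mathrm du
&\le(1+o(1))\,v_d\Big(\frac{\chi}{2c^{1/\kappa}}\Big)^d\int_\epsilon^\infty d\,u^{-d/\tau-1}\,\mathrm du\\
&=(1+o(1))\,v_d\,\tau\Big(\frac{\chi}{2c^{1/\kappa}}\Big)^d\epsilon^{-d/\tau}.
\end{align*}
By \eqref{eq:eps}, this means that $\Sigma(w)\le(1+o(1))(1-\eta)^{4d}n$. This is less than $n'$ because $4d>d+2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:cover}.} We analyze the algorithm without the early stop, and show that it stays within its budget with probability $1-o(1)$. Let $Q^\star\in\Part$ contain $\xs$.

\medskip\noindent\emph{Step 1: the weights.} We show that, under either rule,
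\begin{equation}\label{eq:weights}
\Sigma(w)\le n',\qquad\text{and}\qquad\fs-M>\epsilon\ \Longrightarrow\ w_{Q^\star}\le\fs-a_{Q^\star}.
\end{equation}
Under Rule 1, we have $w_Q\geq M-a_Q+\epsilon$ and
\[
w_Q+w_{Q'}\geq c\dist(y_{Q'},Q)^\kappa+c\dist(y_Q,Q')^\kappa .
\]
So one of these two distances is at most $(\max(w_Q,w_{Q'})/c)^{1/\kappa}$. This gives \eqref{eq:pair} with $\chi=1$, and Lemma~\ref{lem:iso} applies. If $\fs-M>\epsilon$, then Condition~\ref{cond} gives $\fs-a_{Q'}\geq\max(\epsilon,c\dist(y_{Q'},Q^\star)^\kappa)$ for every $Q'$. This is the second part of \eqref{eq:weights}.

Under Rule 2, $\Sigma(w)=n'$ by definition. Suppose that $\fs-M>\epsilon$, and let $\tilde w_Q=\fs-a_Q$. Since $\norm{y_Q-\xs}\le(\tilde w_Q/c)^{1/\kappa}$, these weights satisfy the assumptions of Lemma~\ref{lem:iso} with $\chi=2$. Hence $\Sigma(\tilde w)<\Sigma(w)$. As $\tilde w_Q-w_Q=\fs-M-t$ does not depend on $Q$, it must be positive. This proves \eqref{eq:weights}.

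\medskip\noindent\emph{Step 2: the budget.} The localization and the pilot round use $n/\ln n+O(n^{3/4}\ln^2n)=o(n)$ evaluations. The periodic set used for $Q$ has $\lambda_Q=|P|/(L\rho_Q)^d$ points per unit volume, counted with multiplicity. Bounding $\rho_Q^{-d}$ by the sum of the two corresponding terms in its definition, we get
\begin{equation}\label{eq:cost}
\sum_Q\lambda_Q\mu(Q)\le\frac{\Sigma(w)}{(1-\eta)^{d+1}}+O\Big(\frac{|\Part|\sqrt n}{\ln^{3d}n}\Big)\le(1-\eta+o(1))\,n .
\end{equation}
The number of points evaluated for $Q$ is at most $|P|\big(1+(\side(Q)+2\rho_Q)/(L\rho_Q)\big)^d$. This equals $(1+o(1))\lambda_Q\mu(Q)$, since $\side(Q)/\rho_Q\geq\nu/\ln^3n\to\infty$. So the covering round uses at most $(1-\eta+o(1))n$ evaluations. For the same reason, the points $y$ used for $Q$ lie in $3Q$.

Apply Lemma~\ref{lem:top} to $f\circ\Pi$ on $3Q$, with $v=n^{-1/5}\mu(3Q)$. The pilot sample misses the resulting set with probability at most $\exp(-n^{1/20})$. Hence, with probability $1-o(1)$,
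\[
\mu\{y\in3Q:f(\Pi y)>a_Q\}\le n^{-1/5}\mu(3Q)\qquad\text{for all }Q\in\Part .
\]
Because the shift $U_Q$ is uniform, the expected number of points of the periodic set in any measurable set $E$ is $\lambda_Q\mu(E)$. Given such a pilot round, \eqref{eq:cost} thus bounds the expected number of marks by $O(n^{4/5})$. Each mark costs at most $3^dn^{1/10}$ evaluations. By Markov's inequality, the final round uses at most $\eta n/2$ evaluations with probability $1-o(1)$. The total is then at most $n$.

\medskip\noindent\emph{Step 3: the loss.} If $\fs-M\le\epsilon$, there is nothing to prove. Otherwise, condition on the pilot round. The point $\xs/\rho_{Q^\star}-U_{Q^\star}$ is uniform modulo $L\mathbb Z^d$. So, with probability at least $1-\delta'$, some point $y$ used for $Q^\star$ satisfies $\norm{y-\xs}\le\rho_{Q^\star}$. By \eqref{eq:weights},
\[
f(\Pi y)\geq\fs-k\rho_{Q^\star}\geq\fs-(1-\eta)w_{Q^\star}>a_{Q^\star},
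\]
and $(y,Q^\star)$ is marked. The final round then evaluates a point within $\rho_{Q^\star}n^{-1/(10d)}$ of $\xs$. By \eqref{eq:loc},
\[
\rho_{Q^\star}\le h(\norm{z-\xs})\ln^3n/\nu\le n^{-(\tau-1)/d+o(1)}/\nu^2=n^{-\tau/d+o(1)},
\]
so the loss is $o(\epsilon)$. The total probability of failure is at most $\delta'+o(1)$, which is at most $\delta$ for large $n$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{th:ada}.} The total budget is at most $\sum_Kn/(2K^2)\le n$. Condition~\ref{cond} remains true with $K=\lceil k\rceil$ in place of $k$. Let $m=\lfloor n/(2qK^2)\rfloor$. By Theorem~\ref{th:cover} there are constants $m_0$ and $C$ such that, if $m\geq m_0$, each run with this $K$ has loss at most $Cm^{-\tau/d}$ with probability at least $1/2$. One of the $q$ independent runs succeeds with probability at least $1-\delta$, and $m\geq n/(C\ln(2/\delta))$. If $m<m_0$, then $n\le C\ln(2/\delta)$, and the bound follows from $\Loss_n\le k\diam\X$. \hfill$\Box$

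\end{document}
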